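# No Polynomial Number of Particles Removes the Deterministic Bias of SVGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) underestimates the variance of a Gaussian when the number of particles $n$ is below the dimension $d$. We show that the bias behind this failure survives every polynomial particle budget. We start SVGD with the Gaussian RBF kernel from exact samples of a non-Gaussian, strongly log-concave product distribution. For any fixed $K$ and any $\sqrt d\le n\le d^K$, the algorithm moves every one-dimensional marginal to Wasserstein distance at least $1/\mathrm{polylog}(d)$ from the target. We also compute the bias to leading order. For $d^\ell\ll n\ll d^{\ell+1}$, the marginals drift along the part of the score that polynomials of degree $\ell$ miss, at a speed given by a Poisson tail probability. In each such regime, exactly one damping of the self-interaction cancels this drift. The results concern the actual particle trajectories and assume nothing about their geometry.

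## 1 Introduction

SVGD (Liu and Wang, 2016) approximates a distribution on $\mathbb R^d$ by $n$ interacting particles. A basic question is how large $n$ must be. Independent samples estimate one-dimensional marginals with error of order $n^{-1/2}$ in any dimension, and one would hope that SVGD loses at most a power of $d$.

Ba et al. (2022) traced the *variance collapse* of SVGD to a *deterministic bias*: the particles that estimate the driving force are also the particles that it moves. For a Gaussian target with $d>n$, and assuming a nearly orthogonal fixed point, they computed an equilibrium variance proportional to $n/d$. This suggests that a budget linear in $d$ removes the problem. Later bounds in kernel Stein discrepancy (KSD), which are polynomial in $d$ and $1/n$, point the same way (Banerjee et al., 2025). We show that this conclusion fails beyond the Gaussian target.

**Our Contribution.** We analyze continuous-time SVGD throughout the *polynomial regime* $\sqrt d\le n\le d^K$.

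- In Section 4.2 we derive the leading-order bias of the marginals. Its dependence on $\log n/\log d$ is a staircase that never reaches zero. In particular, no bound of the form $d^Cn^{-c}$ on the marginal error can hold uniformly in time.
- In Section 4.3 we find the damping that cancels this bias. It depends on the target only through the variance, and it recovers the heuristic of Ba et al. (2022) when $n\ll d$.
- In Section 4.4 we show that the flow is stable, and the particles nearly orthogonal, up to SVGD time $n/\mathrm{polylog}(d)$. This is the main technical step.

## 2 Background

**Stein's Operator.** Let $\mu\propto e^{-U}$ be a distribution on $\mathbb R$ with variance $v$ and score $s=-U'$. Our target is $\mu^{\otimes d}$. Scalar functions act on vectors entrywise. The Stein operator is $\mathcal T\psi=s\cdot\psi+\nabla\cdot\psi$, in dimension $d$ or $1$. Integration by parts gives $\mathbb E_\mu[\psi\cdot\nabla f]=-\mathbb E_\mu[f\,\mathcal T\psi]$. In particular, the Stein identity $\mathbb E_\mu\mathcal T\psi=0$ holds.

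**SVGD and Damped SVGD.** We study

$$\dot x_i=\sum_{j=1}^n\big[k(x_j,x_i)s(x_j)+\nabla_1k(x_j,x_i)\big]-(1-\lambda)s(x_i).\tag{1}$$

The choice $\lambda=1$ is SVGD, and $\lambda\in[0,1)$ is the damped SVGD of Ba et al. (2022). We omit the customary factor $1/n$, so **time $t$ in (1) is time $nt$ in the usual normalization.** We write $X=(x_{ia})\in\mathbb R^{n\times d}$ for the particle matrix.

## 3 Understanding the Bias

This section is heuristic and is not used in the proofs. Consider the kernel $k(x,y)=e^{-\beta|x-y|^2/2d}$ and expand its factor $e^{\beta x\cdot y/d}$ in powers. At a typical point, the degrees up to $\ell$ account for the fraction

$$\lambda_\ell=e^{-\beta v}\sum_{m=0}^{\ell}\frac{(\beta v)^m}{m!}\tag{2}$$

of $k(x,x)=1$.

When $d^\ell\ll n\ll d^{\ell+1}$, these degrees give the Gram matrix large eigenvalues. They quickly enforce the Stein identities of degree at most $\ell$. The remaining degrees act only on the diagonal, where there is a driving force but no repulsive force. Each particle therefore moves with velocity $(\lambda-\lambda_\ell)s(x_i)$, plus a polynomial that preserves the enforced identities.

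This leads to the following definition. The *residual score* $s_\ell$ is the unique function such that $s-s_\ell$ is a polynomial of degree at most $\ell$ and

$$\mu(\mathcal Ts_\ell\cdot\mathcal Tf)=0\quad\text{for all polynomials }f\text{ of degree at most }\ell .$$

It is well defined because $\mathcal Tf\ne0$ for every nonzero polynomial $f$. The predicted velocity is $(\lambda-\lambda_\ell)s_\ell$. For a Gaussian, $s_1=0$, which explains why a linear budget appears sufficient there.

Two obstacles stand in the way of a proof. The vector field (1) has Lipschitz constant of order $n$, so Grönwall's inequality reaches only $t\approx(\log n)/n$. Also, the splitting of the Gram matrix relies on independence, which the flow destroys.

## 4 SVGD in the Polynomial Regime

### 4.1 Scaling and Basic Assumptions

- **(A1) Polynomial Regime.** $\sqrt d\le n\le d^K$ for a fixed integer $K$, and $d$ is sufficiently large.
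- **(A2) Gaussian RBF Kernel.** $k(x,y)=\exp(-\beta|x-y|^2/2d)$ for a fixed $\beta>0$.
- **(A3) Product Target.** $U$ is smooth and even, $\inf U''>0$, and each derivative of order at least two is bounded. The score $s$ is not a rational function.
- **(A4) Exact Initialization.** The $x_i(0)$ are independent samples from $\mu^{\otimes d}$.

**Remark.** *An example of (A3) is $U(x)=x^2/2+\log\cosh x$. At initialization, the median bandwidth used by Ba et al. (2022) corresponds to $\beta v=1$. Under (A4) the mean-field flow is stationary, so all motion is a finite-particle effect.*

### 4.2 Learning High-dimensional Product Distributions

**Theorem 1.** *Given (A1–4), there is a constant $A=A(U,\beta,\lambda,K)$ with the following property. Let the integer $\ell\ge0$ and the horizon $T$ satisfy*

$$d^{-1/6}\le T\le(\log d)^{-A},\qquad T^{-3}d^\ell\le n\le T^{-1/8}d^{\ell+1}.\tag{3}$$

*Fix $g\in C^3(\mathbb R)$ with $g''$ and $g'''$ bounded. For large $d$, with probability at least $1-d^{-10}$, all $t\le T$ and all coordinates $a$ satisfy*

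$$\Big|\frac1n\sum_{i=1}^ng(x_{ia}(t))-\mu(g)-t\,(\lambda-\lambda_\ell)\,\mu(g's_\ell)\Big|\le T^{11/10}.\tag{4}$$

*On the same event, (4) holds with $\frac1d\sum_ag(x_{ia}(t))$ in place of the particle average, for every particle $i$.*

**Remark.** *For $\ell=0$ we have $s_0=s$. With $\lambda=\beta v=1$, the second moment then decreases at rate $2(1-1/e)$. Thus the onset of variance collapse is the first step of the staircase.*

Every $n$ in (A1), including the integer powers of $d$, satisfies (3) for some inverse polylogarithmic $T$. This gives a lower bound for all polynomial budgets.

**Corollary 2.** *Given (A1–4) and $\lambda=1$, there is a constant $C$ such that for each $n$ there is a time $T\le1$ at which, with probability at least $1-d^{-10}$:*

- *The empirical law of every coordinate is at Wasserstein-1 distance at least $(\log d)^{-C}$ from $\mu$. So is its time average over $[0,T]$.*
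- *All $n$ particles lie in a deterministic set of target probability at most $\exp(-d/(\log d)^C)$.*

For example, SVGD turns $d^{100}$ exact samples into particles whose marginals are less accurate than those of polylogarithmically many independent samples.

### 4.3 The Correct Damping

**Corollary 3.** *In the setting of Theorem 1, fix $\ell$. The value $\lambda=\lambda_\ell$ is the only constant for which the marginal error at time $T$ is $o(T)$, in probability, for every test function $g$ of the theorem.*

For $\beta v=1$ these values do not depend on the target:

| Particle budget | $n\ll d$ | $d\ll n\ll d^2$ | $d^2\ll n\ll d^3$ | $d^3\ll n\ll d^4$ |
|---|---|---|---|---|
| Correct damping $\lambda_\ell$ | $1/e$ | $2/e$ | $5/(2e)$ | $8/(3e)$ |

**Remark.** *For this kernel, Ba et al. (2022) proposed $\lambda=\min\{1,(1+n/d)/e\}$ on the basis of a Gaussian calculation. When $n\ll d$, its limiting value cancels the drift for every target in (A3). When $n\gg d$, their rule switches the damping off, although damping is still needed.*

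### 4.4 Stability of the Particle Flow

**Proposition 4.** *Given (A1–4), there are constants $A,C$ such that, with probability at least $1-d^{-10}$, for all $t\le(\log d)^{-A}$,*

$$\Big\|\frac{\partial X(t)}{\partial X(0)}\Big\|_{\rm op}\le C\log d,\qquad\max_{i\ne j}|x_i(t)\cdot x_j(t)|\le\sqrt d\,(\log d)^C.$$

The proof is a continuity argument. While the flow is stable, the particles are a Lipschitz function of Gaussian variables. Together with symmetry, this gives matrix concentration without independence. Concentration in turn keeps the stiff part of the linearized flow dissipative, which implies stability.

## 5 Related Works

**Guarantees for SVGD.** Shi and Mackey (2023) proved the first general finite-particle rate. Banerjee et al. (2025) obtained time-averaged KSD of order $n^{-1/2}$ with polynomial dependence on $d$, and Liu et al. (2026) weakened the assumptions in discrete time. The bound of Banerjee et al. applies in our setting, so KSD is small on average while the marginals drift. Carrillo and Skrzeczkowski (2023) proved stability near equilibrium up to SVGD times of order $\sqrt n$. Balasubramanian et al. (2026) proved time-uniform propagation of chaos, with logarithmic or slower rates for time averages and parametric rates for special finite-rank kernels.

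**High-dimensional Failure.** Zhuo et al. (2018) observed variance collapse. Hess-Childs et al. (2026) report numerically that SVGD degrades exact Gaussian samples for $n<d$ and does well for $n\ge d$. The closest work is Ba et al. (2022), from which we take the emphasis on self-interaction and the damped update. The link between SVGD and Stein identities of kernel features is due to Liu and Wang (2018).

**Random Matrix Tools.** For independent data, the splitting of a kernel matrix into a polynomial part and a multiple of the identity is due to El Karoui (2010) and Ghorbani et al. (2021). Our concentration lemma is a stopped version of the Maurey–Pisier interpolation (Pisier, 1986); see Huang and Tropp (2021) for related matrix inequalities. Bounding polynomials by recursion on their derivatives follows Adamczak and Wolff (2015) and Rajendran and Tulsiani (2023). Wick products adapted to an evolving law appear in Lukkarinen and Marcozzi (2016).

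## 6 Conclusion

Each additional power of $d$ in the particle budget lets SVGD account for one more polynomial degree of the score. The remainder biases the marginals at an explicit rate, which a matching damping cancels. Our results concern continuous time, a fixed bandwidth and product targets. They follow the bias until it has inverse polylogarithmic size. We do not prove that it reaches constant size, and we do not describe the eventual fixed points.

## A Preliminaries

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups. Both $f\lesssim f'$ and $f=\tilde O(f')$ mean $|f|\le C(\log d)^Cf'$. Constants $C,c$ never depend on $d,n,T,A$ or on time.

Fix $T\in[d^{-1/6},(\log d)^{-A}]$ and set

$$\eta=T^{1/4},\qquad L=\log^2d,\qquad h(t)=\frac1{t+d^{-b_0}},\qquad\nu_m=\sqrt n+T^{-1/2}d^{m/2}.$$

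We choose three large constants in the order $b_0\ge K$, then $b$, then $A$. Since $A$ comes last, each $\tilde O(\eta)$ term is smaller than any inverse power of $\log d$ that we need. On $[0,T]$, with $*$ denoting convolution in time,

$$T^{-1}\le2h,\qquad\sqrt h\le2\eta^2h,\qquad\sqrt h*\sqrt h\le C,\qquad h*f\le Cf\log d\ \text{ for }f\in\{1,\sqrt h,h\}.\tag{5}$$

Write $X(0)=\Theta(Z)$, where $Z$ is a standard Gaussian $n\times d$ matrix and $\Theta$ is the increasing map that transports $\mathcal N(0,1)$ to $\mu$. This map is smooth and odd. It is Lipschitz because $\inf U''>0$ (Caffarelli, 2000). The symbol $D$ denotes differentiation in $Z$.

The field (1) is smooth with linear growth, so its flow is global and smooth. The flow is equivariant under permutations of rows and signed permutations of columns.

### A.1 Reduction to Polynomial Fields

Let $M=2K+4$, and let $H$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $M$. Write $\psi=\sum_m\psi_m$, where $\psi_m(x)=c_m[x^{\otimes m}]$ and $c_m$ is symmetric in its $m$ input indices. Define

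$$|\psi_m|=|c_m|,\qquad|\psi|^2=\sum_m|\psi_m|^2,\qquad\|\psi\|_H^2=\sum_mm!\,(d/\beta)^m|\psi_m|^2.$$

We use the same norms for scalar and tensor-valued polynomials. The reproducing kernel of $H$ is $\sum_{m\le M}(\beta x\cdot y/d)^m/m!$. With $w(x)=e^{-\beta|x|^2/2d}$, we have

$$w(x)|\psi(x)|\le\|\psi\|_H,\qquad\|\nabla^r\psi\|_H\le Cd^{-r/2}\|\psi\|_H.\tag{6}$$

Put $\tilde s(x)=s(x)-\beta x/d$ and $\tilde{\mathcal T}\psi=\tilde s\cdot\psi+\nabla\cdot\psi$. Define $\phi=\sum_j\phi^{(j)}\in H$ by

$$\langle\phi^{(j)},\psi\rangle_H=w(x_j)\,\tilde{\mathcal T}\psi(x_j).$$

Since $k(x,y)=w(x)w(y)e^{\beta x\cdot y/d}$, equation (1) becomes

$$\dot x_i=w(x_i)\phi(x_i)+R_i,\qquad R_i=(\vartheta(\zeta_i)-1+\lambda)s(x_i)+\tfrac\beta d\vartheta'(\zeta_i)x_i+R_i^{\rm off}.\tag{7}$$

Here $\zeta_i=\beta|x_i|^2/d$ and $\vartheta(\zeta)=e^{-\zeta}\sum_{m>M}\zeta^m/m!$. The term $R_i^{\rm off}$ collects the contributions of degrees $m>M$ from the particles $j\ne i$.

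### A.2 Concentration on the Stable Set

For $\tau\le T$, let $\Omega(\tau)$ be the set of $Z$ such that, for all $t\le\tau$,

$$\begin{gathered}\max_{i,a}|x_{ia}|\le d,\qquad\|DX\|\le L,\qquad\|D\dot X\|\le Lh,\qquad\max_i\|D\dot x_i\|\le\eta h,\\ \|\phi\|_H\le L\sqrt{nd},\qquad\|\dot\phi\|_H\le Lh\sqrt{nd},\qquad\|D\phi\|_{\mathbb R^{nd}\to H}\le L\sqrt h.\end{gathered}\tag{8}$$

This set is closed and invariant under the symmetries above.

Let $Z^0,Z^1,Z^2$ be independent copies of $Z$. Let $\gamma(\theta)$, $0\le\theta\le\pi$, follow the arc $Z^0\cos\theta+Z^1\sin\theta$ up to $\theta=\pi/2$, and then the analogous arc from $Z^1$ to $Z^2$. For each $\theta\ne\pi/2$, the matrices $\gamma(\theta)$ and $\gamma'(\theta)$ are independent and standard Gaussian. Our induction hypothesis is:

**$(\mathrm H_\tau)$** The first arc lies in $\Omega(\tau)$ with probability at least $1-d^{-4b}$.

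*Verification of $(\mathrm H_0)$.* The $\phi^{(j)}(0)$ are independent. They are centered, by the Stein identity for $w\psi$. By (6), their norms are at most $C(1+|x_j|)$. Symmetrization and the Khintchine–Kahane inequality bound the $L^q$ norm of $\|\phi(0)\|_H$ by $C\sqrt{qnd}$ for $2\le q\le d$. Take $q=\log^2d$ and a union bound over a polynomially fine grid of $\theta$. With probability $1-e^{-c\log^2d}$, the whole path satisfies $\max|x_{ia}(0)|\le d$ and

$$\|\phi(0)\|_H\le C\sqrt{nd}\,\log d.\tag{9}$$

Also $\|DX(0)\|\le C$. The other quantities in (8) are then bounded at $t=0$ by a fixed power of $d$. Hence $(\mathrm H_0)$ holds for large $b_0$.

Now assume $(\mathrm H_\tau)$ and write $\Omega=\Omega(\tau)$. **From here on, $\mathbb E$ denotes expectation conditioned on $\Omega$.** It respects the symmetries and commutes with $\partial_t$.

Let $\Omega^\circ\subset\Omega$ be the set of starting points from which the first arc leaves $\Omega$ with conditional probability at most $d^{-2b}$. Markov's inequality gives $\mathbb P(\Omega^\circ)\ge1-d^{-2b}$. Let $\theta^*=\sup\{\theta:\gamma([0,\theta])\subset\Omega\}$. Call a set $\mathcal E$ *typical* if

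$$\mathbb P\big(Z^0\in\Omega^\circ,\ \gamma([0,\theta^*])\not\subset\mathcal E\big)\le e^{-c\log^2d}.$$

Both $\Omega$ and the set (9) are typical. So is an intersection of polynomially many typical sets with a common $c$. Looking at $Z^1$ shows that a typical set has probability at least $1-2d^{-2b}$.

For a $C^1$ matrix-valued function $F$, define

$$\sigma(F)^2=\max\Big\{\Big\|\sum_\alpha\partial_\alpha F\,\partial_\alpha F^\top\Big\|,\ \Big\|\sum_\alpha\partial_\alpha F^\top\partial_\alpha F\Big\|\Big\}.$$

The quantity $\sigma$ is subadditive and obeys the chain rule $\sigma(F\circ y)\le\|Dy\|\,\sigma(F)$. If $F$ has at most $N$ rows and columns, then $\sigma(F)\le\sqrt N\|DF\|$, with the Frobenius norm on the values of $F$.

**Lemma 5.** *Suppose that $F$ has polynomial size, that $\|F\|\le d^b$ on $\Omega$, and that typically $\sigma(F)\le\sigma_0$. Then typically $\|F-\mathbb EF\|\le C\sigma_0\log d+Cd^{-b}$.*

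*Proof.* Let $I(\theta)=\|DF(\gamma)\gamma'\|\,\mathbf 1\{\sigma(F)(\gamma)\le\sigma_0\}$. A Gaussian matrix series of size $N_1\times N_2$ with variance parameter $\sigma_0^2$ has norm above $x$ with probability at most $(N_1+N_2)e^{-x^2/2\sigma_0^2}$ (Tropp, 2012, Theorem 1.5). Conditioning on $\gamma(\theta)$ therefore shows that $e^{I(\theta)^2/4\sigma_0^2}$ has polynomially bounded mean.

By Jensen's and Markov's inequalities, $\int_0^\pi I\le\pi\sigma_0\log d$ except with probability $e^{-c\log^2d}$. So, outside an event of probability $e^{-c'\log^2d}$, the condition $Z^0\in\Omega^\circ$ implies

$$\|F(\gamma(\theta))-F(Z^0)\|\le\pi\sigma_0\log d\quad\text{for all }\theta\le\theta^*.$$

Discard the starting points for which the exceptional event has conditional probability above $d^{-2b}$. They have total probability at most $d^{2b}e^{-c'\log^2d}$. For each remaining $Z^0\in\Omega^\circ$, the display applies to $Z^1$ with conditional probability at least $1-2d^{-2b}$. Averaging over $Z^1\in\Omega$ gives $\|F(Z^0)-\mathbb EF\|\le\pi\sigma_0\log d+Cd^{-b}$. Combine the two bounds. ∎

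The functions to which we apply Lemma 5, and their time derivatives, are bounded on $\Omega$ by powers of $d$ that do not depend on $b$. We take $b$ large and omit the resulting negligible errors. Typical bounds then pass to expectations. A polynomially fine time grid makes them simultaneous in $t$. **All bounds below hold typically, for all $t\le\tau$.**

### A.3 Wick Products

The Wick product of random vectors $y^1,\dots,y^m$ is the tensor

$$[\![y^1\cdots y^m]\!]=\partial_{\theta_1}\cdots\partial_{\theta_m}\Big|_{\theta=0}\frac{\exp(\sum_j\theta_j\cdot y^j)}{\mathbb E\exp(\sum_j\theta_j\cdot y^j)}.$$

We use the following standard consequences of this formula (Lukkarinen and Marcozzi, 2016).

- **(W1)** The product is centered for $m\ge1$. With the moments held fixed, differentiating in one factor deletes that factor. The product is multilinear in the random vectors, so its total time derivative obeys the Leibniz rule.
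- **(W2)** For centered $y$, we have $y\otimes[\![y^I]\!]=[\![y\,y^I]\!]+\sum_{\emptyset\ne J\subset I}\mathrm{cum}(y,y^J)\otimes[\![y^{I\setminus J}]\!]$.
- **(W3)** $\mathbb E\,[\![y^I]\!]\otimes[\![y^J]\!]$ is the sum of the products of cumulants over the partitions of $I\sqcup J$ all of whose blocks meet both $I$ and $J$.

A *family* is a $C^1$ function $y=(y_i)_{i\le n}\in\mathbb R^{n\times d}$ of $Z$ with the same equivariance as $X$. In particular, $\mathbb Ey_i=0$. We call a family

- *local* if $\max_i\|Dy_i\|\lesssim1$;
- *regular* if $\|Dy\|\lesssim1$;
- *small* if it is regular and $y/\eta$ is local.

By Lemma 5, the entries of a local family are $\tilde O(1)$. Each class is therefore preserved under multiplication by $w(x_i)$. It is also preserved under entrywise multiplication by $f(x_i)$, when $f$ is even and $f,f'$ have polynomial growth. By (8), the families $x_i$, $s(x_i)$ and $\tilde s(x_i)$ are regular, and their time derivatives divided by $h$ are small.

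**Lemma 6.** *Let $W_i=[\![y_i^1\cdots y_i^m]\!]$ for a bounded number of local families, and let $\Phi$ be the $n\times d^m$ matrix with rows $W_i$.*

1. *For each deterministic tensor $c$, $|\langle c,W_i\rangle|\lesssim|c|$. For $m\ge2$, every flattening of $\mathrm{cum}(y_i^1,\dots,y_i^m)$ has operator norm $\tilde O(1)$, and this cumulant has Frobenius norm $\tilde O(\sqrt d)$.*
2. *If the families are regular, then $\|\Phi\|\lesssim\sqrt n+d^{m/2}$. For $m\ge1$, also $|\sum_iW_i|\lesssim\sqrt{nd^m}$.*
3. *Let $W,W'$ be products of $m,m'$ regular families. Let $f_i=1$, or $f_i=s'(x_{ia})$ for a fixed $a$. Then $\|\sum_if_iW_iW_i'^\top-n\,\mathbb Ef_1W_1W_1'^\top\|\lesssim\eta^2\nu_m\nu_{m'}$.*
4. *If the families are regular and one is small, then $\|\Phi\|\lesssim\eta\nu_m$ and $|\sum_iW_i|\lesssim\eta\sqrt{nd}\,(\sqrt n+d^{(m-1)/2})$.*

*Proof.* We induct on $m$ and apply Lemma 5. By subadditivity and the chain rule, it suffices to differentiate in one factor, say $y^1$. A hat denotes deletion of that factor.

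(1) The gradient of $\langle c,W_i\rangle$ pairs the slices of $c$ with $\hat W_i$, so it is $\tilde O(|c|)$. This gives the first claim, and hence $|W_i|\lesssim d^{m/2}$ and $\|\mathbb EW_1W_1'^\top\|\lesssim1$. In (W3), the one-block term is a flattening of the cumulant. Every other term is a tensor product of flattenings of lower cumulants, so induction bounds all flattenings. A flattening with $d$ rows gives the Frobenius bound.

(2) We have $\partial\Phi/\partial y^1_{ia}=e_i(e_a\otimes\hat W_i)^\top$. The two sums defining $\sigma^2$ are $\mathrm{diag}(d|\hat W_i|^2)$ and $I\otimes\hat\Phi^\top\hat\Phi$, and both are $\tilde O(n+d^m)$. Each entry of $\sum_iW_i$ is centered and has gradient $\tilde O(\sqrt n)$.

(3) The derivative in $y^1_{ia'}$ is $f_i(e_{a'}\otimes\hat W_i)W_i'^\top$. By (1) and (2), the two sums are $\tilde O(d^{m'}(n+d^m))$ and $\tilde O(d^m(n+d^{m'}))$. Differentiating $f_i$ or $W'_i$ gives the same two bounds. Both are $\tilde O(T\nu_m^2\nu_{m'}^2)$.

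(4) Multilinearity and (1) give $\|\mathbb EW_1W_1^\top\|\lesssim\eta^2$, so (3) bounds $\Phi^\top\Phi$. For the sum, apply (W2) to the small factor $y^1$. We have $|\sum_iy_i^1\otimes\hat W_i|\le|y^1|\,\|\hat\Phi\|$ and $|y^1|\lesssim\eta\sqrt{nd}$. Each other term is a cumulant of norm $\tilde O(\eta\sqrt d)$ times a sum of norm $\tilde O(n+\sqrt{nd^{m-1}})$. ∎

For a polynomial $p$, let $[\![p]\!]$ be the polynomial obtained by replacing each $x^{\otimes m}$ by its Wick power under the law of $x_1(t)$. This operation commutes with spatial derivatives. Its inverse is $Jp=\mathbb E\,p(\cdot+x_1(t))$. In $[\![\tilde s\cdot p]\!]$, the vector $\tilde s(x)$ counts as one more Wick factor.

### A.4 The Linearization at the Target

In this subsection only, Wick products are taken under $\mu^{\otimes d}$. Define a self-adjoint operator $\mathsf A$ on $H$ by

$$\langle p,\mathsf Ap'\rangle_H=ne^{-\beta v}\,\mathbb E_\mu\big[\mathcal T[\![p]\!]\ \mathcal T[\![p']\!]\big].$$

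**Lemma 7.** *$cn|p|^2\le\langle p,\mathsf Ap\rangle_H\le Cn|p|^2$.*

*Proof.* The target satisfies a dimension-free Poincaré inequality. By induction and (W1), every Wick product $W$ of boundedly many copies of $x$ and $s(x)$ satisfies

$$\|\mathbb E_\mu WW^\top\|\le C.\tag{10}$$

Integration by parts gives $\mathrm{cum}(s,x)=-I$ and $\mathrm{cum}(s,x^{\otimes r})=0$ for $r\ge2$. Thus $\mathcal T[\![p]\!]=[\![s\cdot p]\!]$ by (W2), and (10) gives the upper bound.

For the lower bound, let $\psi=[\![p]\!]$ have components $\psi^a$. Let $\Pi_a$ project, in the variable $x_a$, onto the $L^2(\mu)$-orthogonal complement of the polynomials of degree at most $M$. Then

$$F_a:=\Pi_a\mathcal T\psi=\Pi_a(s(x_a)\psi^a),\qquad\Pi_{a'}F_a=0\ \text{ for }a'\ne a.$$

So the $F_a$ are orthogonal, and Bessel's inequality gives $\|\mathcal T\psi\|_2^2\ge\sum_a\|F_a\|_2^2$. Since $s$ is not rational, $f\mapsto\Pi_a(sf)$ is injective on univariate polynomials of degree at most $M$. Hence $\|F_a\|_2\ge c\|\psi^a\|_2$.

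Finally, every polynomial $f$ of degree at most $M$ satisfies

$$\sum_a\|\partial_af\|_2^2\le C\sum_a\mathbb E_\mu\mathrm{Var}_{x_a}f\le CM\|f\|_2^2.$$

The first inequality is an equivalence of norms in one variable. The second follows by expanding in product orthogonal polynomials. Iterating gives $m!\,|p_m|=|\mathbb E_\mu\nabla^m\psi|\le C\|\psi\|_2$. ∎

Define

$$\|\psi\|_V^2=\langle\psi,(\mathsf A+T^{-1})\psi\rangle_H\asymp\sum_m\nu_m^2|\psi_m|^2,$$

and let $\|\cdot\|_{V^*}$ be the dual norm with respect to $\langle\cdot,\cdot\rangle_H$. Since $0\preceq\mathsf A\preceq Cn$, the spectral theorem gives $\|(\mathsf A+T^{-1})e^{-t\mathsf A}\|\le Ch(t)$ for $t\le T$. If $\dot y=-\mathsf Ay+f_1+f_2$, Duhamel's formula therefore gives

$$\begin{aligned}\|y\|_V&\le C\min\{h\|y(0)\|_{V^*},\sqrt h\|y(0)\|_H\}+Ch*\|f_1\|_{V^*}+C\sqrt h*\|f_2\|_H,\\ \|y\|_H&\le C\min\{\sqrt h\|y(0)\|_{V^*},\|y(0)\|_H\}+C\sqrt h*\|f_1\|_{V^*}+1*\|f_2\|_H.\end{aligned}\tag{11}$$

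The same bounds hold for the compression of $\mathsf A$ to any subspace. When we bound $\|y\|_V$ by a positive combination of $1,\sqrt h,h$, a contribution $\tilde O(\eta)\|y\|_V$ to $\|f_1\|_{V^*}$ can be absorbed into the left side, by (5).

## B Proof of Proposition 4

We assume $(\mathrm H_\tau)$ and improve every inequality in (8).

### B.1 Geometry of the Particles

Since $\dot x/h$ is small, $|\dot x_{ia}|\lesssim\eta h$, and so $|x_{ia}(t)-x_{ia}(0)|\lesssim\eta$. Lemma 5 gives $\zeta_i(0)=\beta v+\tilde O(d^{-1/2})$. Consequently

$$\zeta_i=\beta v+\tilde O(\eta),\qquad w(x_i)\ge c,\qquad|\partial_tw(x_i)|\lesssim\eta h.$$

For $i\ne j$, the gradient of $x_i\cdot x_j$ is $\tilde O(\sqrt d)$. Its mean is $\tilde O(d/n)$, because

$$n(n-1)\,\mathbb E\,x_1\cdot x_2=\mathbb E\Big|\sum_ix_i\Big|^2-n\,\mathbb E|x_1|^2=\tilde O(nd).$$

Thus $|x_i\cdot x_j|\lesssim\sqrt d$.

At $\beta x_i\cdot x_j/d$, the tail of the exponential series and its first two derivatives are therefore $\tilde O(d^{-(M-1)/2})$. Hence $R_i^{\rm off}$ and $\partial R^{\rm off}/\partial X$ are $\tilde O(1/d)$. By (7), $\|\partial R/\partial X\|\lesssim1$. In particular, $R$ is regular and $|R|\lesssim\sqrt{nd}$.

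### B.2 A Moving Orthonormal Frame

Taylor's formula gives $J=I+\sum_{r\ge2}\langle\mathbb Ex_1^{\otimes r},\nabla^r\rangle/r!$. The $r$-th moment is a sum of products of at most $r/2$ cumulants. By Lemma 6(1), it has norm $\tilde O(d^{r/4})$, and its time derivative has norm $\tilde O(hd^{r/4})$. By (6), $\|J-I\|\lesssim d^{-1/2}$ and $\|\dot J\|\lesssim hd^{-1/2}$ on $H$.

Let $JJ^*=QQ^*$ be the block Cholesky factorization with respect to degree, with positive definite diagonal blocks. Thus $Q$ never lowers the degree. It is obtained by boundedly many products, inverses and square roots, the last two taken near the identity. Hence

$$\|Q-I\|\lesssim d^{-1/2},\qquad\|\dot Q\|\lesssim hd^{-1/2}.\tag{12}$$

These bounds hold on $H$. They also hold in the norms $\|\cdot\|_V$ and $|\cdot|$, whose weights relative to $H$ are nonincreasing in the degree, up to constants.

The deterministic operator $O=J^{-1}Q$ is orthogonal on $H$, commutes with signed permutations, and satisfies $O\psi=[\![Q\psi]\!]$. Define maps $H\to\mathbb R^{n\times d}$ by

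$$(\mathsf P\psi)_i=w(x_i)\,O\psi(x_i),\qquad(\mathsf B\psi)_i=\nabla\big(w\,\tilde{\mathcal T}O\psi\big)(x_i).$$

Put $u=O^*\phi$ and $N=\dot O^*O$. The definition of $\phi$ shows that $\partial u/\partial X=\mathsf B^*$. Therefore

$$\dot X=\mathsf Pu+R,\qquad\dot u=\mathsf B^*\dot X+Nu,\qquad\|N\|_{H\to H}\lesssim hd^{-1/2}.\tag{13}$$

### B.3 The Linearization Stays Dissipative

**Lemma 8.** *As operators from $V$ to $\mathbb R^{n\times d}$, we have $\|\mathsf P\|,\|\mathsf B\|\le C$ and $\|\dot{\mathsf P}\|,\|\dot{\mathsf B}\|\lesssim\eta h$. Moreover, $\|\mathsf B^*\mathsf P+\mathsf A\|_{V\to V^*}\lesssim\eta$.*

*Proof.* **Stein defects.** For $1\le r\le M$, let $S_r=\mathrm{cum}(\tilde s(x_1),x_1^{\otimes r})+\mathbf 1_{r=1}I$. By (W2),

$$\tilde{\mathcal T}[\![p]\!]=[\![\tilde s\cdot p]\!]+[\![\mathcal Sp]\!],\qquad\mathcal Sp=\sum_r\frac{\langle S_r,\nabla^rp\rangle}{r!}.\tag{14}$$

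We claim that

$$|S_r|+|\dot S_r|/h\lesssim\varrho_r:=\sqrt{d^{r+1}/n}+d^{-1/2}.\tag{15}$$

Induct on $r$. Take $p=c[x^{\otimes r}]$ with $|c|=1$, and set $f=\tilde{\mathcal T}[\![p]\!](x_1)$. Then $\mathbb Ef=\langle S_r,c\rangle$. Writing $w=w(x_1)$, exchangeability gives

$$\mathbb Ew\cdot\mathbb Ef=n^{-1}\langle\mathbb E\phi,J^{-1}p\rangle_H-\mathbb E[(w-\mathbb Ew)(f-\mathbb Ef)].$$

By (8), the first term on the right is $\tilde O(\sqrt{d^{r+1}/n})$. Lemma 5 gives $w-\mathbb Ew=\tilde O(d^{-1/2})$. Equation (14), Lemma 6(1) and the induction hypothesis give $f-\mathbb Ef=\tilde O(1+\varrho_{r-1})$. For the same reasons, the time derivatives of these three quantities obey the same bounds multiplied by $h$. Since $\mathbb Ew\ge c$ and $|\partial_t\mathbb Ew|\lesssim h$, (15) follows.

**Time derivatives.** For $p$ homogeneous of degree $m$, Lemma 6(2) and (15) give

$$\begin{aligned}\big|(\tilde{\mathcal T}[\![p]\!](x_i))_i\big|&\lesssim(\sqrt n+d^{(m+1)/2})|p|\lesssim\sqrt d\,\eta^2\nu_m|p|,\\ \big|([\![\mathcal S\partial_ap]\!](x_i))_{i,a}\big|&\lesssim\sum_{1\le r<m}\varrho_r(\sqrt n+d^{(m-1-r)/2})|p|\lesssim\eta^2\nu_m|p|.\end{aligned}\tag{16}$$

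By (W1), the time derivatives obey the same bounds multiplied by $h$. Now

$$\partial_a\big(w\tilde{\mathcal T}[\![p]\!]\big)=w\Big(\tilde s'(x_a)[\![p^a]\!]+[\![\tilde s\cdot\partial_ap]\!]+[\![\mathcal S\partial_ap]\!]-\tfrac\beta dx_a\tilde{\mathcal T}[\![p]\!]\Big).\tag{17}$$

Evaluate (17) at all particles. By (16), the last two terms have norm $\tilde O(\eta^2)\|p\|_V$ and time derivative $\tilde O(\eta^2h)\|p\|_V$. By Lemma 6(2), Lemma 6(4) and B.1, the first two terms have norm $\tilde O(1)\|p\|_V$ and time derivative $\tilde O(\eta h)\|p\|_V$. The same holds for $w[\![p]\!]$. Taking $p=Q\psi$ and using (12) bounds $\dot{\mathsf P}$ and $\dot{\mathsf B}$.

**Time zero.** Integrating, $\mathsf P$ and $\mathsf B$ differ from their initial values by $\tilde O(\eta)$. At $t=0$, up to $\tilde O(\eta^2)$, we may drop the last two terms of (17) and replace $Q,\tilde s,w^2$ by $I,s,e^{-\beta v}$. The conditioned moments differ negligibly from those of $\mu^{\otimes d}$.

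Lemma 6(3) and (10) now give $\|\mathsf P\|,\|\mathsf B\|\le C$. Lemma 6(3) also gives

$$\langle\mathsf P\psi,\mathsf B\psi'\rangle=ne^{-\beta v}\,\mathbb E_\mu\big[[\![\psi]\!]\cdot\nabla\mathcal T[\![\psi']\!]\big]+\tilde O(\eta^2)\|\psi\|_V\|\psi'\|_V.$$

For the term containing $s'(x_a)$, we apply the lemma to each $a$ and sum by Cauchy–Schwarz. Integration by parts identifies the main term as $-\langle\psi,\mathsf A\psi'\rangle_H$. ∎

Apply (11) to (13), with $f_1=(\mathsf B^*\mathsf P+\mathsf A)u+\mathsf B^*R$ and $f_2=Nu$. Using (9), we obtain

$$\|u\|_V+|\dot X|\le C\sqrt{ndh}\,\log d,\qquad\|\phi\|_H=\|u\|_H\le C\sqrt{nd}\,\log d.\tag{18}$$

### B.4 The Gradient of the Velocity Field

**Lemma 9.** *$\|\nabla(w\phi)(x_i)\|+\|D\dot x_i\|\lesssim\sqrt h$ for all $i$.*

*Proof.* We treat $\tilde\phi=\phi-\mathbb E\phi$ and $\mathbb E\phi$ separately.

**The fluctuation.** We claim that for $r\ge1$, every flattening $F$ of $\nabla^r\tilde\phi(x_i)$ has norm $\tilde O(\sqrt h)$.

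First consider the mean. For a unit tensor $c$, the random polynomial $f=\langle c,\nabla^r\tilde\phi\rangle$ has centered coefficients, and $\|f\|_H\lesssim d^{-r/2}\sqrt{nd}$. Write $f=[\![Jf]\!]$. Its constant Wick term is centered, so exchangeability and Lemma 6(2) give

$$|\mathbb Ef(x_1)|\le\frac1n\,\mathbb E\sum_{m\ge1}|(Jf)_m|\,\Big|\sum_i[\![x_i^{\otimes m}]\!]\Big|\lesssim d^{(1-r)/2}\le1.$$

Hence $\|\mathbb EF\|\lesssim1$.

Now induct downward from $r=M+1$, where $F=0$. By (6) and (8), varying $\phi$ changes $F$ at rate $\tilde O(d^{-r/2}\sqrt h)$ in Frobenius norm. Since $F$ has at most $d^r$ rows and columns, this contributes $\tilde O(\sqrt h)$ to $\sigma(F)$. Varying $x_i$ contributes at most $L$ times the norm of a flattening of $\nabla^{r+1}\tilde\phi(x_i)$. Lemma 5 proves the claim.

**Splitting the mean.** The field $\mathbb Eu$ is equivariant under signed permutations. Let $H_1$ consist of the fields $(f(x_a))_a$ with $f$ an odd polynomial. Let $H_2$ be its orthogonal complement among the equivariant fields. Both spaces are graded by degree. Write $\mathbb Eu=q+z$ with $q\in H_1$ and $z\in H_2$.

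By (18), $|q|\lesssim\sqrt{dh}$. So $[\![q]\!]$ acts entrywise by a polynomial with coefficients $\tilde O(\sqrt h)$. Also $|(Q-I)q|\lesssim\sqrt h$ by (12). For deterministic $p$, Lemma 6(1) gives

$$|\nabla[\![p]\!](x_i)|\lesssim|p|.\tag{19}$$

Thus $\|\nabla Oq(x_i)\|\lesssim\sqrt h$. Together with the fluctuation bound, (6) and (8), this shows that $Y/\sqrt h$ is local, where

$$Y_i:=\dot x_i-(\mathsf Pz)_i=w(x_i)(\tilde\phi+Oq)(x_i)+R_i.$$

It remains to prove $\|z\|_V\lesssim\sqrt{nh}$, which improves (18) by a factor $\sqrt d$.

**The forcing on $H_2$.** Set $\alpha=-\beta\,\mathbb E[x_1\cdot Y_1]/d=\tilde O(\sqrt h)$. We claim that for $\psi\in H_2$,

$$\mathbb E\langle Y,\mathsf B\psi\rangle=\alpha\langle z,\psi\rangle_H+\tilde O(\sqrt{nh})\|\psi\|_V.\tag{20}$$

Use (17) with $p=Q\psi$. For its last term, Lemma 5 gives $-\beta x_i\cdot Y_i/d=\alpha+\tilde O(\sqrt{h/d})$. The constant $\alpha$ contributes $\alpha\,\mathbb E\langle u,\psi\rangle_H=\alpha\langle z,\psi\rangle_H$. The remainder is within the error in (20), by (16) and Cauchy–Schwarz.

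In the other three terms we may replace $p$ by $\psi$, by (12) and $|Y|\lesssim\sqrt{ndh}$. Let $c$ be the coefficient tensor of $\psi_m$, and put $y=w(x_1)Y_1$.

For a partition $P$ of the $m+1$ indices into blocks of even size, let $e_P$ be the tensor product, over the blocks, of the unit tensors $d^{-1/2}\sum_ae_a\otimes\cdots\otimes e_a$. The $e_P$ span the invariant tensors and are orthonormal up to errors of order $d^{-1/2}$. Since $c$ is orthogonal to the one-block tensor, its coordinate along that tensor is at most $Cd^{-1/2}|c|$. Every other $e_P$ is a tensor product of two unit tensors. By Lemma 6(1), the pairing of $c$ with any cumulant of local families is therefore $\tilde O(|c|)$.

By (W2), the first two terms of (17) contribute constant multiples of $n$ times the pairings of $c$ with

$$\mathrm{cum}(\tilde s'(x_1)y,\ x_1^{\otimes m})\quad\text{and}\quad\mathrm{cum}(y,\ \tilde s(x_1),\ x_1^{\otimes(m-1)}).$$

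Both contributions are $\tilde O(n\sqrt h\,|c|)$.

The third term pairs $c$ with $\mathrm{cum}(y,x_1^{\otimes(m-1-r)})\otimes S_r$. Only $r\le m-2$ occurs, because $\mathbb Ey=0$. By (15), its contribution is $\tilde O(n\sqrt{dh}\,\varrho_{m-2}|c|)=\tilde O(\sqrt{nh}\,\nu_m|c|)$. This proves (20).

**Conclusion.** For $\psi\in H_2$, equation (13) gives

$$\langle\dot z,\psi\rangle_H=\mathbb E\langle\mathsf Pz,\mathsf B\psi\rangle+\mathbb E\langle Y,\mathsf B\psi\rangle+\langle N\mathbb Eu,\psi\rangle_H.$$

Here $\|N\mathbb Eu\|_H\lesssim h\sqrt n$. The initial value $z(0)$ is negligible, since $\phi(0)$ has unconditional mean zero. An integrating factor removes the term $\alpha z$, because $\int_0^\tau|\alpha|\le1$. Lemma 8, (20) and (11) on $H_2$ then give $\|z\|_V\lesssim\sqrt{nh}$.

Thus $|Qz|\lesssim\sqrt h$, and (19) yields $\|\nabla\phi(x_i)\|\lesssim\sqrt h$. It follows that $\phi(x_i)/\sqrt h$ is local, so $|\phi(x_i)|\lesssim\sqrt{dh}$. The lemma follows from (7) and $|\nabla w|\le Cd^{-1/2}$. ∎

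### B.5 Closing the Induction

Let $\delta$ solve the linearization of (1) on $[t_0,\tau]$, with $|\delta(t_0)|=1$. Put $\xi=\mathsf B^*\delta$, so that the variation of $\phi$ is $O\xi$. Then

$$\dot\delta=\mathsf P\xi+G\delta,\qquad\dot\xi=\mathsf B^*\mathsf P\xi+(\dot{\mathsf B}^*+\mathsf B^*G)\delta,$$

where $G=\mathrm{diag}(\nabla(w\phi)(x_i))+\partial R/\partial X$. By Lemma 9 and (5), $\|G\|\lesssim\eta h$.

Let $h_0(t)=h(t-t_0)\ge h(t)$, $a_1=\sup\|\xi\|_V/h_0$ and $a_2=\sup|\delta|$. Lemma 8 and (11) give

$$a_1\le C+\tilde O(\eta)(a_1+a_2),\qquad a_2\le1+Ca_1\log d+\tilde O(\eta)a_2.$$

Hence $a_1\le C$ and $a_2\le C\log d$. Using the second line of (11) as well,

$$|\delta|\le C\log d,\qquad|\dot\delta|\le Ch_0,\qquad\|\xi\|_H\le C\sqrt{h_0}.\tag{21}$$

With $t_0=0$, (21) improves the bounds on $DX$, $D\dot X$ and $D\phi$ in (8). The velocity $\dot X$ also solves the linearized equation. Taking $t_0=t/2$ and using (18) gives $\|\dot\phi\|_H\le Ch\sqrt{nd}\log d$. The remaining three bounds are improved by (18), Lemma 9 and $|x_{ia}|\lesssim1$.

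So the open set $\mathcal E$ on which all inequalities in (8) are strict is typical. If $\gamma([0,\theta^*])\subset\mathcal E$, then $\theta^*=\pi$. The second arc is independent of $Z^0$ and has the law of the first. Therefore an arc lies in $\mathcal E$ with probability at least $1-2e^{-c\log^2d}>1-d^{-4b}$.

By compactness, an arc in $\mathcal E$ lies in $\Omega(\tau')$ for some $\tau'>\tau$. By monotone convergence, $(\mathrm H_{\tau'})$ holds for some deterministic $\tau'>\tau$. The hypothesis also passes to increasing limits, since $\Omega(\tau)=\bigcap_{\tau'<\tau}\Omega(\tau')$. Hence $(\mathrm H_T)$ holds. Proposition 4 follows from (21) and B.1 with $T=(\log d)^{-A}$. ∎

## C Proof of Theorem 1 and Its Corollaries

We use the estimates above with $\tau=T$. Multiplicative constants may now depend on $g$, but the powers of $\log d$ do not. Put $\omega=1+\sqrt{n/d^{\ell+1}}$. By (3),

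$$\eta\omega^2\le4T^{1/8},\qquad\sqrt{d^\ell/n}\le T^{3/2},\qquad\sqrt n+d^{m/2}\le\omega d^{m/2}\ \text{ for }m>\ell.$$

The two averages in Theorem 1 have gradients $\tilde O(n^{-1/2})$ and $\tilde O(d^{-1/2})$, and both rates are $\tilde O(T^{3/2})$. By Lemma 5, it suffices to prove

$$\mathbb Eg(x_{11}(t))-\mu(g)=t(\lambda-\lambda_\ell)\mu(g's_\ell)+\tilde O(T^{9/8}).\tag{22}$$

Both sides vanish for odd $g$, since $s_\ell$ is odd. We therefore take $g$ even.

### C.1 Test Functions Orthogonal to the Low Degrees

Suppose that $g'$ is orthogonal in $L^2(\mu)$ to all polynomials of degree at most $\ell$. In this step, $g$ and its first three derivatives may have polynomial growth. By (13),

$$\partial_t\sum_{i,a}g(x_{ia})=\langle g'(X),R\rangle+\langle\chi,Qu\rangle_H,\tag{23}$$

where $y_i=w(x_i)g'(x_i)$ and $\chi\in H$ is defined by $\langle\chi,p\rangle_H=\sum_iy_i\cdot[\![p]\!](x_i)$. By (7) and B.1,

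$$\mathbb E\langle g'(X),R\rangle=nd\big[(\vartheta(\beta v)-1+\lambda)\mu(g's)+\tilde O(\eta)\big].\tag{24}$$

**The low degrees relax.** Let $\Pi$ project onto the degrees above $\ell$. Write $u=u^>+\rho$ with $u^>=\Pi u(0)$. Then

$$\dot\rho=\mathsf B^*\mathsf P\rho+\mathsf B^*(\mathsf Pu^>+R)+Nu.$$

Since $Q$ does not lower degrees, Lemma 6(2) gives $|\mathsf Pu^>|\lesssim\omega\sqrt{nd}$. Also $\|\rho(0)\|_{V^*}\le C\sqrt{d^\ell/n}\,\|u(0)\|_H\lesssim T\sqrt{nd}$. By (11),

$$\|\rho\|_V\lesssim\sqrt{nd}\,\big(\omega+Th+\sqrt{h/d}\big),\qquad\int_0^T\|\rho\|_V\lesssim\omega T\sqrt{nd}.\tag{25}$$

**The test functional.** The family $y$ is regular and $\dot y/h$ is small. On degree $m$, $\chi$ acts by pairing with $\Xi_m=\sum_iy_i\otimes[\![x_i^{\otimes m}]\!]$. By (W2) and Lemma 6,

$$\Xi_m=\sum_i[\![y_i\,x_i^{\otimes m}]\!]+n\kappa_m+\tilde O(\sqrt{nd^m}),\qquad\kappa_m=\mathrm{cum}(y_1,x_1^{\otimes m}),$$

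with $|\kappa_m|\lesssim\sqrt d$ and $|\dot\kappa_m|\lesssim\eta h\sqrt d$.

For $m\le\ell$, the cumulant $\mathrm{cum}(g'(x),x^{\otimes m})$ vanishes under the target, by independence of the coordinates and the orthogonality of $g'$. Moreover, $|y_1-(\mathbb Ew)g'(x_1)|\lesssim1$. Cauchy–Schwarz and Lemma 6(1) give $|\kappa_m(0)|\lesssim1$, and hence $|\kappa_m(t)|\lesssim\eta\sqrt d$.

Lemma 6(2) now gives $|\Xi_m|\lesssim\eta\sqrt{nd}\,\nu_m$ for $m\le\ell$, and $|\Xi_m|\lesssim\omega\sqrt{nd^{m+1}}$ for $m>\ell$. Applying Lemma 6(4) to the time derivative of the Wick sum gives $|\Xi_m(t)-\Xi_m(0)|\lesssim\eta\omega\sqrt{nd^{m+1}}$ for $m>\ell$. In summary,

$$\|\chi\|_{V^*}\lesssim\eta\omega\sqrt{nd},\qquad\|\Pi\chi\|_H\lesssim\omega\sqrt{nd},\qquad\|\Pi(\chi(t)-\chi(0))\|_H\lesssim\eta\omega\sqrt{nd}.$$

Combining these bounds with (12) and (25),

$$\int_0^t\langle\chi,Qu\rangle_H=t\,\langle\chi(0),Q(0)u^>\rangle_H+\tilde O(\eta\omega^2Tnd).\tag{26}$$

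**The self-interaction.** At time zero,

$$\langle\chi,Qu^>\rangle_H=\sum_{i,j}y_i\cdot(O\Pi O^*\phi^{(j)})(x_i).$$

Remove the conditioning on $\Omega$, at negligible cost. The terms with $i\ne j$ have mean zero, because $O$ is deterministic and $\phi^{(j)}$ is centered and independent of $x_i$.

In the diagonal terms, use $O\Pi O^*=\Pi+\tilde O(d^{-1/2})$, the bound (6), and

$$(\Pi\phi^{(i)})(x_i)=w(x_i)\sum_{\ell<m\le M}\Big(\frac{\zeta_i^m}{m!}\tilde s(x_i)+\frac\beta d\frac{\zeta_i^{m-1}}{(m-1)!}x_i\Big).$$

Since $w(x_i)^2=e^{-\zeta_i}$, the total mean is

$$nd\big[(1-\lambda_\ell-\vartheta(\beta v))\mu(g's)+\tilde O(d^{-1/2})\big].$$

Insert this, (24) and (26) into (23). The terms $\vartheta(\beta v)$ cancel. Because $\mu(g's)=\mu(g's_\ell)$ by orthogonality, we obtain (22).

### C.2 General Test Functions

On polynomials of degree at most $\ell$, the form $\mu((\mathcal Tf)'f_1)=-\mu(\mathcal Tf\,\mathcal Tf_1)$ is nondegenerate. So $g=g_0+\mathcal Tf$ for a unique such polynomial $f$ and a function $g_0$ as in C.1. By uniqueness, $f$ is odd. It remains to prove (22) for $\mathcal Tf$.

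We have $\mu(\mathcal Tf)=0$, and $\mu((\mathcal Tf)'s_\ell)=0$ by the definition of $s_\ell$. The field $\psi=(f(x_a))_a$ equals $[\![p]\!]$, where $p=J\psi$ has degree at most $\ell$ and $|p|\lesssim\sqrt d$. By (14) and (15), $|\mathbb E\tilde{\mathcal T}\psi(x_1)|\lesssim\sqrt d\,\varrho_\ell$. Since $(\mathcal T-\tilde{\mathcal T})\psi(x_1)=\tilde O(1)$, symmetry gives

$$|\mathbb E\,\mathcal Tf(x_{11}(t))|\lesssim\sqrt{d^\ell/n}+d^{-1}\lesssim T^{3/2}.$$

This proves (22). For large $A$, its error is at most $T^{11/10}/2$, and Theorem 1 follows. ∎

### C.3 The Corollaries

Since $s$ is not a polynomial, the integrable function $s_\ell e^{-U}$ is nonzero, and hence nonconstant. There is therefore a smooth, compactly supported, 1-Lipschitz function $g_\ell$ with $\mu(g_\ell's_\ell)>0$. Together with (4), this proves Corollary 3.

For Corollary 2, let $T_1=(\log d)^{-A}$ and choose $j$ with $d^j\le n<d^{j+1}$.

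- If $n\ge T_1^{-3}d^j$, then (3) holds with $(T,\ell)=(T_1,j)$.
- Otherwise $j\ge1$, because $n\ge\sqrt d$, and (3) holds with $(T,\ell)=(T_1^{24},j-1)$.

Only $\ell\le K$ occurs, and $\lambda_\ell<1$. By Theorem 1, the average of $g_\ell$ over any column or row of $X(T)$ exceeds $\mu(g_\ell)$ by at least $cT$. The same holds after averaging over $t\in[0,T]$.

The column averages give the Wasserstein bounds, since $g_\ell$ is 1-Lipschitz. The row averages place every particle in the set

$$\Big\{x:\ \frac1d\sum_ag_\ell(x_a)\ge\mu(g_\ell)+cT\Big\}.$$

By Hoeffding's inequality, this set has target probability at most $e^{-c'T^2d}$. ∎
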